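\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf A Short Proof of Consensus in Robust Networks with Locally Bounded Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a synchronous network in which each normal node has at most $f$ malicious neighbors and runs the W-MSR algorithm, with weights bounded below by $\alpha>0$. Zhang and Sundaram showed that if the network is $(2f+1)$-robust, then the normal nodes converge to a common value within the range of their initial values. We give a short, self-contained proof of this theorem by a single induction: after $t$ steps, two normal values that are $t$ places apart in sorted order differ by at most $1-\alpha^t$ times the initial range. The proof yields a geometric rate of convergence and allows Byzantine adversaries. It also covers time-varying networks that are $(2f+1)$-robust at bounded intervals.
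\end{abstract}

\section{Introduction}
Repeated local averaging is a standard way to bring the nodes of a network to agreement, but a single node that ignores the protocol can steer the outcome. A classical defense is to have each node discard the most extreme values that it hears before it averages \cite{Dolev86}. In a network that is not complete, this defense has a cost: two groups of honest nodes may discard all of each other's values and never agree. One must therefore ask which networks leave enough information flowing after the filtering.

Zhang and Sundaram \cite{ZS} introduced {\it robust} graphs to address this question. Their main theorem concerns the Weighted-Mean-Subsequence-Reduced (W-MSR) algorithm, with weights at least $\alpha>0$. It states that if each normal node has at most $f$ malicious neighbors and the network is $(2f+1)$-robust, then the normal nodes reach consensus within the range of their initial values. The existing proofs of this theorem and its relatives, reviewed in Section~\ref{sec:previous}, either follow sets of nodes over many time-steps or reduce the algorithm to a product of stochastic matrices.

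The purpose of this paper is to give a simpler proof. We sort the normal values afresh at every time-step, forget which node holds which value, and show under the above hypotheses that
\begin{quote}
{\it after $t$ steps, two values that are $t$ places apart in the sorted list differ by at most $1-\alpha^t$ times the initial range.}
\end{quote}
This is trivial for $t=0$, and one use of the definition of robustness takes it from $t$ to $t+1$. If there are $N$ normal nodes, the case $t=N-1$ says that the whole range has contracted, and the theorem follows. As in \cite{ZS}, it is enough for the normal nodes to induce an $(f+1)$-robust graph, and the adversaries may be Byzantine. We also prove the time-varying version that is stated in \cite{ZS} without proof.

\section{System Model}
We use the model of \cite{ZS}. The network is a finite directed graph $\mathcal{G}=\{\mathcal{V},\mathcal{E}\}$ without self-loops, and node $i$ hears from its {\it neighbors} $\mathcal{V}_i=\{j \mid (j,i)\in\mathcal{E}\}$. A set $\mathcal{N}\subseteq\mathcal{V}$ of $N\ge 1$ nodes is {\it normal}, and the other nodes are {\it malicious}. The subgraph induced by $\mathcal{N}$ is the {\it normal network} $\mathcal{G}_{\mathcal{N}}$.

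At each time-step $t=0,1,2,\dots$, every normal node $i$ holds a real value $x_i[t]$ and sends it along its outgoing edges. Malicious nodes send arbitrary real values. We allow them to send different values along different edges, so that both the malicious and the Byzantine adversaries of \cite{ZS} are included.

\begin{definition}[$f$-local model]
For an integer $f\ge0$, the {\it $f$-local model} is the assumption that $|\mathcal{V}_i\setminus\mathcal{N}|\le f$ for every $i\in\mathcal{N}$.
\end{definition}

We write
$$
y_1[t]\le y_2[t]\le\dots\le y_N[t]
$$
for the values of the normal nodes at time-step $t$ in sorted order, and $\Phi[t]=y_N[t]-y_1[t]$ for their range. The node holding $y_p[t]$ has {\it rank} $p$ at time-step $t$, with ties broken arbitrarily.

\begin{definition}[$f$-local safe]
An algorithm is {\it $f$-local safe} if, under the $f$-local model, for all initial values and all actions of the malicious nodes, the normal values converge to a common limit in $[y_1[0],y_N[0]]$.
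\end{definition}

\section{Asymptotic Consensus by Local Filtering}

\subsection{Previous Proofs of Resilient Consensus}
\label{sec:previous}
The proof in \cite{ZS} is by contradiction. It supposes that the largest and smallest normal values have different limits, and waits until both are within $\epsilon$ of those limits. It then defines a sequence of thresholds $\epsilon_j$ and two sequences of sets, consisting of the nodes within $\epsilon_j$ of either limit. These sets are shown to stay disjoint and to lose members until one is empty, and $\epsilon$ is chosen so that the last threshold is positive. The same scheme is used in \cite{LZKS}, and its version for at most $f$ adversaries in total was formalized in \cite{Tekriwal}. The contradiction can be avoided by measuring the thresholds from the extreme values at a fixed time, as is done for a leader-follower problem in \cite{YuanIshii}. The thresholds and the evolving sets remain in that form of the argument.

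Vaidya, Tseng and Liang \cite{VTL} gave a direct proof for a closely related algorithm with at most $f$ Byzantine nodes in total. They split the normal nodes at the midpoint of the range, prove graph-theoretic lemmas showing that one part `propagates' to the other in some number $l$ of steps, and use an induction along the propagation to obtain the contraction factor $1-\alpha^l/2$. Vaidya \cite{Vaidya} gave another proof, which rewrites each update as a stochastic matrix acting on the normal values and then applies coefficients of ergodicity.

Several ingredients of our proof come from earlier work. Lemma~\ref{lem:step} below is the usual one-step estimate, found in essence in \cite{ZS} and in \cite[Lemmas 3 and 4]{VTL}. The observation that robustness gains one node per time-step is from \cite{ZS}. Sorting the values is a familiar device in networks without adversaries \cite{NOOT,HT}. In that setting, the factor $1-\alpha^{N-1}$ follows from the fact that any two nodes have a common in-neighbor in a composition of $N-1$ rooted graphs with self-loops \cite{CMA,CFN}, and a recursion similar to ours, for diameters of groups of nodes along a spanning tree, appears in \cite{AB}. Our contribution is the induction on the difference of ranks in Lemma~\ref{lem:ranks}, which we have not seen elsewhere. No result from these papers is assumed below.

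\subsection{Description of the Algorithm}
Fix $\alpha\in(0,1)$. In the W-MSR algorithm with parameter $2f$ \cite{ZS}, each normal node $i$ acts as follows at time-step $t$.
\begin{enumerate}
\item Among the received values that are strictly larger than $x_i[t]$, it discards the $f$ largest, or all of them if there are fewer than $f$.
\item Among the received values that are strictly smaller than $x_i[t]$, it discards the $f$ smallest, or all of them if there are fewer than $f$.
\item It sets $x_i[t+1]$ to a convex combination of $x_i[t]$ and the remaining received values, in which every weight is at least $\alpha$.
\end{enumerate}
The weights are otherwise arbitrary and may change with time. We say that node $i$ {\it uses} the values in step 3, including its own.

\subsection{Analysis of a Single Step}
The following lemma holds in every network.

\begin{lemma}
\label{lem:step}
Consider W-MSR with parameter $2f$ under the $f$-local model. If all normal values lie in $[m,M]$ at time-step $t$, then they also do at time-step $t+1$. Moreover, the following hold for every normal node $i$ and real number $c$.
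\begin{itemize}
\item[(a)] If $i$ itself, or at least $f+1$ of its normal neighbors, hold values $\le c$ at time-step $t$, then $x_i[t+1]\le(1-\alpha)M+\alpha c$.
\item[(b)] If $i$ itself, or at least $f+1$ of its normal neighbors, hold values $\ge c$ at time-step $t$, then $x_i[t+1]\ge(1-\alpha)m+\alpha c$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Values above $M$ come from malicious nodes, so node $i$ receives at most $f$ of them and discards them all. The same holds for values below $m$. Thus $i$ uses only values in $[m,M]$, which proves the first claim.

In (a), node $i$ uses some value $\le c$. Indeed, either its own value qualifies, or the $f+1$ neighbors' values are smaller than its own and at most $f$ of them are discarded. This value has weight at least $\alpha$ and no used value exceeds $M$, so $M-x_i[t+1]\ge\alpha(M-c)$. Part (b) is symmetric.
\end{IEEEproof}

\section{Consensus in Robust Graphs}

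\begin{definition}[$r$-reachable set, $r$-robust graph \cite{ZS}]
A set of nodes is {\it $r$-reachable} if one of its members has at least $r$ neighbors outside the set. A graph is {\it $r$-robust} if, of any two nonempty disjoint sets of nodes, at least one is $r$-reachable.
\end{definition}

We apply this definition to the two ends of the sorted list.

\begin{lemma}
\label{lem:ranks}
Consider W-MSR with parameter $2f$ under the $f$-local model, and suppose that $\mathcal{G}_{\mathcal{N}}$ is $(f+1)$-robust. Then, for all ranks $p\le q$,
\begin{equation}
y_q[t]-y_p[t]\le(1-\alpha^t)\,\Phi[0] \qquad\text{when } t=q-p.
\label{eq:ranks}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $m=y_1[0]$ and $M=y_N[0]$. By Lemma~\ref{lem:step}, the normal values always lie in $[m,M]$. We use induction on $t$, the case $t=0$ being trivial.

Let $q-p=t+1$. Let $\mathcal{L}$ be the set of nodes of rank at most $p$ at time-step $t$, and $\mathcal{H}$ the set of those of rank at least $q$. These sets are nonempty and disjoint, so one of them is $(f+1)$-reachable in $\mathcal{G}_{\mathcal{N}}$.

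Suppose it is $\mathcal{H}$. Then Lemma~\ref{lem:step}(a) with $c=y_{q-1}[t]$ applies to $q$ nodes: the $q-1$ normal nodes outside $\mathcal{H}$, and a node of $\mathcal{H}$ that has $f+1$ of them as neighbors. Lemma~\ref{lem:step}(b) with $c=y_p[t]$ applies to the $N-p+1$ nodes of rank at least $p$. Hence
\begin{equation}
y_q[t+1]\le(1-\alpha)M+\alpha\, y_{q-1}[t],
\qquad
y_p[t+1]\ge(1-\alpha)m+\alpha\, y_p[t].
\label{eq:two}
\end{equation}
If it is $\mathcal{L}$, the symmetric argument gives \eqref{eq:two} with $y_q[t]$ and $y_{p+1}[t]$ on the right-hand sides. In both cases the ranks on the right differ by $t$, so subtraction and the induction hypothesis give
$$
y_q[t+1]-y_p[t+1]\le(1-\alpha)\Phi[0]+\alpha(1-\alpha^t)\Phi[0]=(1-\alpha^{t+1})\Phi[0].
$$
\end{IEEEproof}

We now obtain Theorem 1 of \cite{ZS}, together with its more general form \cite[Lemma 5]{ZS} and a rate of convergence.

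\begin{theorem}
\label{thm:main}
Assume the $f$-local model, and suppose that $\mathcal{G}$ is $(2f+1)$-robust or, more generally, that $\mathcal{G}_{\mathcal{N}}$ is $(f+1)$-robust. Then W-MSR with parameter $2f$ is $f$-local safe, and
\begin{equation}
\Phi[t+N-1]\le(1-\alpha^{N-1})\,\Phi[t]\qquad\text{for all } t\ge0.
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{IEEEproof}
A normal node with $2f+1$ neighbors outside a set has at least $f+1$ normal neighbors outside it, so the first hypothesis implies the second. Lemma~\ref{lem:ranks} with $p=1$ and $q=N$, applied to the execution that starts at time-step $t$, gives \eqref{eq:rate}. The intervals $[y_1[t],y_N[t]]$ are nested by Lemma~\ref{lem:step}, and their lengths tend to zero by \eqref{eq:rate}. All normal values therefore converge to the common point of these intervals.
\end{IEEEproof}

This completes the proof of the main theorem. A standard example shows that, for $\alpha\le 1/2$, the factor in \eqref{eq:rate} is the best possible among those that depend only on $N$ and $\alpha$.

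\begin{proposition}
For $f=0$, every $N\ge2$ and every $\alpha\in(0,1/2]$, there is an execution of W-MSR on a $1$-robust network with $\Phi[0]=1$ and $\Phi[N-1]=1-\alpha^{N-1}$.
\end{proposition}

\begin{IEEEproof}
Take the directed path $1\to2\to\dots\to N$, with all nodes normal. It is $1$-robust, because every nonempty set that omits node $1$ is $1$-reachable. Start node $1$ at value $1$ and the other nodes at $0$, and let $x_i[t+1]=(1-\alpha)x_i[t]+\alpha x_{i-1}[t]$ for $i\ge2$. Node $1$ never moves, while node $i$ first becomes nonzero at time-step $i-1$, with value $\alpha^{i-1}$. Thus $\Phi[N-1]\ge1-\alpha^{N-1}$, and \eqref{eq:rate} gives equality.
\end{IEEEproof}

Each step of the induction looks at the graph at only one time-step. The proof therefore extends to time-varying networks, which gives \cite[Corollary 1]{ZS}.

\begin{corollary}
Let $\mathcal{G}[t]=\{\mathcal{V},\mathcal{E}[t]\}$ be a time-varying network with a fixed set of normal nodes, satisfying the $f$-local model at every time-step. Suppose that $\mathcal{G}[t]$ is $(2f+1)$-robust at infinitely many time-steps $t_1<t_2<\cdots$, with $t_{k+1}-t_k\le B$ for some integer $B$ and all $k$. Then W-MSR with parameter $2f$ is $f$-local safe.
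\end{corollary}

\begin{IEEEproof}
Let $\rho(t)$ be the number of indices $k$ with $t_k<t$. We claim that the inequality in \eqref{eq:ranks} holds whenever $0\le q-p\le\rho(t)$. This is trivial for $t=0$. For the step from $t$ to $t+1$, let $0\le q-p\le\rho(t+1)$. If $q-p=\rho(t)+1$, then $\mathcal{G}[t]$ is $(2f+1)$-robust and the step in Lemma~\ref{lem:ranks} applies. If $q-p\le\rho(t)$, then Lemma~\ref{lem:step}, applied to the nodes' own values, gives \eqref{eq:two} with $y_q[t]$ and $y_p[t]$ on the right, and the same subtraction proves the claim.

Let $T=B(N-1)$. From $t_1$ onward, any $T$ consecutive time-steps include at least $N-1$ of the $t_k$. Applying the claim to the execution that starts at any $t\ge t_1$ gives $\Phi[t+T]\le(1-\alpha^T)\Phi[t]$, and we conclude as in Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Conclusion and Discussion}
We have derived the consensus theorem of Zhang and Sundaram from the usual one-step estimate and one induction. The simplification comes from choosing the two sets in the definition of robustness by rank. Such sets are automatically nonempty and disjoint, and each pair is needed for only one time-step. There are consequently no thresholds to choose, no sets to follow until one of them is empty, and no propagation lemmas or matrix products.

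The hypothesis is the same sufficient condition as in \cite{ZS}, and we have not addressed necessary conditions or the broadcast results of that paper. The example attaining \eqref{eq:rate} has $f=0$; we do not claim that the factor is optimal for a given $f\ge1$ or for a given network.

\begin{thebibliography}{99}

\bibitem{Dolev86}
D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl, ``Reaching approximate agreement in the presence of faults,'' {\it J. ACM}, vol.~33, pp.~499--516, 1986.

\bibitem{ZS}
H.~Zhang and S.~Sundaram, ``Robustness of information diffusion algorithms to locally bounded adversaries,'' arXiv preprint, October 2011; also in {\it Proc. American Control Conference}, 2012.

\bibitem{LZKS}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' {\it IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

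\bibitem{Tekriwal}
M.~Tekriwal, A.~Tachna-Fram, J.-B. Jeannin, M.~Kapritsos, and D.~Panagou, ``Formally verified asymptotic consensus in robust networks,'' arXiv:2202.13833.

\bibitem{YuanIshii}
L.~Yuan and H.~Ishii, ``Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays,'' arXiv:2411.09954.

\bibitem{VTL}
N.~Vaidya, L.~Tseng, and G.~Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' arXiv:1201.4183.

\bibitem{Vaidya}
N.~Vaidya, ``Matrix representation of iterative approximate Byzantine consensus in directed graphs,'' arXiv:1203.1888.

\bibitem{NOOT}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' arXiv:0711.4179.

\bibitem{HT}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version),'' arXiv:1102.2361.

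\bibitem{CMA}
M.~Cao, A.~S. Morse, and B.~D.~O. Anderson, ``Reaching a consensus in a dynamically changing environment: A graphical approach,'' {\it SIAM J. Control Optim.}, vol.~47, no.~2, pp.~575--600, 2008.

\bibitem{CFN}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak, ``Approximate consensus in highly dynamic networks: The role of averaging algorithms,'' in {\it Proc. ICALP}, 2015; arXiv:1408.0620.

\bibitem{AB}
D.~Angeli and P.-A. Bliman, ``Tight estimates for convergence of some non-stationary consensus algorithms,'' arXiv:0706.0630.

\end{thebibliography}
\end{document}
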